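# Exact Termination for Clustering by Synchronization: Counterexamples, a Corrected Criterion, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering by synchronization (SynC) repeatedly moves each data point toward its neighbors within a radius $\varepsilon$. The main theorem of Jørgensen and Assent's EGG-SynC paper asserts that, once a certain termination criterion is met, the current neighborhoods are the final clusters. That theorem cannot be proved at its stated strength. We give counterexamples in $[0,1]^d$ for every $d\ge2$ and every $0<\varepsilon<1$.

We then strengthen the criterion by comparing two bounding rectangles instead of a rectangle and a point, and by searching a somewhat larger radius. Under this stronger hypothesis, the original conclusion holds for data in $[0,1]^d$, for all $d$ and all $\varepsilon>0$. The proof is one elementary lemma followed by an induction. It also gives the original theorem for $d=1$.

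## 1 INTRODUCTION

SynC [1] finds clusters by letting nearby points attract each other. In general the points meet only in the limit, so an exact algorithm must recognize at a finite iteration that the clustering is already decided. Jørgensen and Assent [5] propose a criterion for this purpose. Its first term splits the data into small groups. Its second term tests points against the bounding rectangles of nearby groups. Their Theorem 4.7 (Gathering Clusters) states that the groups are then the final clusters.

We set out to simplify the proof of that theorem, but the statement is false. The gap is in the proof of their Lemma 4.6, which follows a moving group while holding an outside point fixed. The outside point also moves, with its own group, and the two motions together can create new neighbors. We therefore do not prove the theorem as published, except on the line. We prove a corrected version.

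**Our contributions.** For data in $[0,1]^d$, we give:

- counterexamples to the published theorem for all $d\ge2$ and $0<\varepsilon<1$, which remain valid however far the search radius is enlarged (Theorem 4.1),
- a stronger criterion, with a short proof that it is exact for all $d$ and $\varepsilon$ (Theorem 4.4),
- the published theorem for $d=1$, where its second term is not needed (Corollary 4.5),
- and two bounds on the cost of the correction. For $0<\varepsilon<1$, the new radius is within $\varepsilon^3/24$ of the best one that works in all dimensions. If the data settle into clusters whose limits are not exactly $\varepsilon$ apart, the new criterion is eventually met (Propositions 4.6 and 4.7).

## 2 RELATED WORK

Böhm et al. [1] introduce SynC and stop it when an order parameter passes a threshold. This does not certify the result. Jørgensen and Assent [5] pose the problem of exact termination, and theirs is the closest work to ours. We know of no other proof or correction of their theorem.

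Several of our ingredients come from [5]: the gap condition that partitions the data (their Lemma 4.3), the fact that distances inside a group do not grow (their Lemma 4.4), the use of bounding rectangles, and the quantity $\varepsilon/2-\sin(\varepsilon/2)$. We prove what we need of these from scratch. Their Lemmas 4.5 and 4.6 track the slopes of successive updates through an inequality between ratios of sines. We replace that analysis by the observation that one update takes a group very close to its centroid, which does not move.

Replacing $\sin x$ by $x$ turns SynC into the bounded confidence model of Hegselmann and Krause [4]. Nested convex hulls, contracting diameters and, under symmetric interactions, a conserved mean are standard tools for such averaging processes. See Motsch and Tadmor [7, Section 2] and, for nested hulls in blurring mean shift, Chen [2, Lemma 1]. SynC averages each coordinate with different weights, so rectangles take the place of convex hulls.

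Mirtabatabaei and Bullo [6, Theorem 4.4] show by induction that neighborhoods stay constant near suitable equilibria of scalar averaging models. Our induction has the same pattern. Hegarty et al. [3] refute some conjectures and results of that work, in the setting of unequal radii. Our proofs do not depend on any of the cited results.

## 3 CLUSTERING BY SYNCHRONIZATION

A dataset $D$ is a finite set of labeled points with initial locations in $[0,1]^d$. Locations may coincide. We write $p^t$ for the location of $p$ at iteration $t$, and $C^t$ for the locations of a subset $C$. Norms are Euclidean, $\operatorname{avg}$ is the arithmetic mean, and
$$N_r(p^t)=\{q\in D:\|p^t-q^t\|\le r\}.$$
Given $\varepsilon>0$, all points are updated simultaneously by
$$p^{t+1}=p^t+\operatorname*{avg}_{q\in N_\varepsilon(p^t)}\sin(q^t-p^t),\tag{1}$$
where functions of a real variable act on vectors coordinate by coordinate.

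**Definition 3.1 (Cluster).** A non-empty $C\subseteq D$ is a *cluster* if, for all sufficiently large $t$, every $p\in C$ has $N_\varepsilon(p^t)=C$.

This combines the two conditions of [5, Definition 4.1]. A point belongs to at most one cluster.

Let $MBR(X)$ be the smallest closed axis-parallel box containing $X$, and let $dist$ be the smallest distance between two sets. Put
$$g(x)=x-\sin x,\qquad \rho=g(\varepsilon/2),\qquad \delta=\bigl(1-\sqrt{15/16}\bigr)\varepsilon+\rho .$$

**Definition 3.2 (Published Criterion [5, Definition 4.2]).** The criterion is met at iteration $t$ if, with all locations taken at that iteration, all $p,q\in D$ satisfy:

- **(S1)** if $\|p-q\|\le\varepsilon$, then $\|p-q\|\le\varepsilon/2$;
- **(S2)** if $\varepsilon<\|p-q\|\le\varepsilon+\delta$, then $dist\bigl(MBR(N_{\varepsilon/2}(q)),\,p\bigr)>\varepsilon$.

The wording of [5] can also be read as measuring the distance to the corners of the box only. That reading makes (S2) easier to satisfy, so our counterexamples cover it too.

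**Claim 3.3 ([5, Theorem 4.7]).** *If (S1) and (S2) hold at iteration $t$, then $N_\varepsilon(p^t)$ is the cluster of $p$, for every $p\in D$.*

## 4 CORRECTING THE CRITERION

We first show how Claim 3.3 fails. We then state and prove the corrected theorem, and finally examine what the correction costs.

### 4.1 Failure of the published criterion

In three dimensions, four points suffice. Let $0<\varepsilon<1$, $w=\varepsilon/4$ and $h=0.98\,\varepsilon$. Take the two crossed pairs
$$A=\{(\pm w,0,0)\},\qquad B=\{(0,\pm w,h)\},$$
translated into the unit cube. Each pair has diameter $\varepsilon/2$. Each point is at distance $\sqrt{w^2+h^2}>\varepsilon$ from the rectangle of the other pair. Hence (S1) and (S2) hold, and Claim 3.3 predicts the two clusters $A$ and $B$.

One update replaces $w$ by $w'=w-\frac12\sin 2w\le\varepsilon^3/96$ and leaves $h$ unchanged. Every distance between $A$ and $B$ is now $\sqrt{2w'^2+h^2}<\varepsilon$. All four points are neighbors, and they remain so by Lemma 4.3(b) below. There is only one cluster.

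The example can be made min/max-normalized. For the default value $\varepsilon=0.05$ of [5], move it to the center of the cube and add the points $(0,0,0)$ and $(1,1,1)$, which never interact with it.

A finer construction, using the nonlinearity of the sine, works already in the plane.

**Theorem 4.1 (Counterexamples).** *For every $d\ge2$ and $0<\varepsilon<1$, there is a dataset $D$ in $[0,1]^d$ that satisfies (S1) and (S2) at iteration $0$, has two distinct neighborhoods at that iteration, and has $D$ as its only cluster. It satisfies (S2) with any value in place of $\delta$. See Appendix A for proof.*

### 4.2 Exact termination criterion

Since both groups move, we give both a rectangle. We also enlarge the extra radius to
$$\delta^*=\bigl(\sqrt5/2-1\bigr)\varepsilon+2\rho .$$

**Definition 4.2 (Corrected Criterion).** The criterion is met at iteration $t$ if all $p,q\in D$ satisfy (S1) and:

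- **(S2\*)** if $\varepsilon<\|p-q\|\le\varepsilon+\delta^*$, then $dist\bigl(MBR(N_{\varepsilon/2}(q)),\,MBR(N_{\varepsilon/2}(p))\bigr)>\varepsilon$.

This condition implies (S2). For small $\varepsilon$, the search radius grows from about $1.03\,\varepsilon$ to about $1.12\,\varepsilon$.

Call a non-empty $C\subseteq D$ a *group* at iteration $t$ if $N_\varepsilon(p^t)=C$ for all $p\in C$. The following lemma contains everything we use about the update.

**Lemma 4.3 (One update).** *All locations remain in $[0,1]^d$, and at every iteration $t$:*

*(a) If $N_\varepsilon(p^t)\subseteq C$ for all $p\in C$, then $MBR(C^{t+1})\subseteq MBR(C^t)$.*

*(b) If $C$ is a group, the update preserves its centroid and at least halves every distance inside it.*

*(c) If $C$ is a group of diameter at most $\varepsilon/2$, then $C^{t+1}$ lies within distance $\rho$ of that centroid.*

*See Appendix B for proof.*

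**Theorem 4.4 (Gathering Clusters, corrected).** *Let $D$ be a dataset in $[0,1]^d$, where $d\ge1$, and let $\varepsilon>0$. If (S1) and (S2\*) hold at iteration $t$, then $N_\varepsilon(p^s)=N_\varepsilon(p^t)$ for all $p\in D$ and $s\ge t$. In particular, $N_\varepsilon(p^t)$ is the cluster of $p$, and all its points converge to its centroid.*

*Proof.* By (S1) and the triangle inequality, being neighbors at iteration $t$ is an equivalence relation. Its classes have diameter at most $\varepsilon/2$, and the class of $p$ is $N_\varepsilon(p^t)=N_{\varepsilon/2}(p^t)$. Let $m_A$ be the centroid of a class $A$ at iteration $t$.

Suppose that all classes are groups at iterations $t,\dots,s$. By Lemma 4.3, each $A^{s+1}$ has diameter at most $\varepsilon/2$, lies in $MBR(A^t)$, and lies within $\rho$ of $m_A$. To continue the induction, we only need $dist(A^{s+1},B^{s+1})>\varepsilon$ for distinct classes $A$ and $B$.

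If $dist(A^t,B^t)\le\varepsilon+\delta^*$, then by (S2\*) the rectangles $MBR(A^t)$ and $MBR(B^t)$ are more than $\varepsilon$ apart, and we are done.

Otherwise, every distance between $A^t$ and $B^t$ exceeds $\frac{\sqrt5}{2}\varepsilon+2\rho$. The standard variance identity, obtained by expanding the squares, gives
$$\begin{aligned}
\|m_A-m_B\|^2&=\operatorname*{avg}_{a\in A,\,b\in B}\|a^t-b^t\|^2-\tfrac12\operatorname*{avg}_{p,q\in A}\|p^t-q^t\|^2-\tfrac12\operatorname*{avg}_{p,q\in B}\|p^t-q^t\|^2\\
&>\Bigl(\tfrac{\sqrt5}{2}\varepsilon+2\rho\Bigr)^2-\frac{\varepsilon^2}{8}-\frac{\varepsilon^2}{8}\;\ge\;(\varepsilon+2\rho)^2 .
\end{aligned}$$
Thus $dist(A^{s+1},B^{s+1})\ge\|m_A-m_B\|-2\rho>\varepsilon$.

The classes are therefore groups at all later iterations. Convergence follows from Lemma 4.3(b). □

**Corollary 4.5 (The line).** *For $d=1$, Claim 3.3 holds for every $\varepsilon>0$, even without (S2).*

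*Proof.* Under (S1), the rectangle of a class is an interval of length at most $\varepsilon/2$ whose endpoints are data points of that class. Points of different classes are more than $\varepsilon$ apart. Hence these intervals are disjoint and more than $\varepsilon$ apart. So (S2\*) holds, and Theorem 4.4 applies. □

### 4.3 Cost of the correction

Theorem 4.1 shows that enlarging the radius alone does not repair the criterion. Using two rectangles with the old radius does not repair it in all dimensions either. This follows from the next statement, since $\delta<(\sqrt5/2-1)\varepsilon$ for $0<\varepsilon<1$.

**Proposition 4.6 (Necessary radius).** *Let $0<\varepsilon<1$ and $0\le\delta'<(\sqrt5/2-1)\varepsilon$. For some $d$, there is a dataset $D$ in $[0,1]^d$ whose only cluster is $D$, although initially it satisfies (S1), has two distinct neighborhoods, and has no distance in $(\varepsilon,\varepsilon+\delta']$. See Appendix C for proof.*

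For such $\varepsilon$, an extra radius valid in all dimensions can thus improve on $\delta^*$ by at most $2\rho\le\varepsilon^3/24$. Apart from exact ties, the stronger criterion also recognizes every settled clustering after finitely many iterations.

**Proposition 4.7 (Eventual termination).** *Suppose $D$ is partitioned into clusters. Then each cluster converges to a point. If no two of these limits are exactly $\varepsilon$ apart, then (S1) and (S2\*) hold at all sufficiently large iterations. See Appendix D for proof.*

## 5 CONCLUSION

The Gathering Clusters theorem of [5] is true on the line and fails in every higher dimension for $0<\varepsilon<1$. With two rectangles and the extra radius $\delta^*$, its conclusion holds for all data in the unit cube. Nearby groups are kept apart by their rectangles, and distant groups by their centroids.

These results concern the criterion in exact arithmetic. We have not examined the EGG-SynC implementation, and we make no claim about how often the failure occurs on real data.

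## A PROOF OF THEOREM 4.1

*Proof.* It suffices to treat $d=2$, since further coordinates can be set to zero. We call the second coordinate the *height*. Put
$$u=\frac\varepsilon3,\qquad M=\Bigl\lceil\frac9\varepsilon\Bigr\rceil,\qquad \tau=\frac1M-\frac1{M+1},$$
$$\gamma=g(u),\qquad \sigma=\gamma-\tau\sin u,\qquad h=\frac{\sin\varepsilon}{M+1}.$$
We have $\tau<u^2/9$ and $u^3/9<\gamma<u^3/6$. Also $11\le M+1<11/\varepsilon$ and $\sin\varepsilon>5\varepsilon/6$. Therefore
$$0<\sigma<u,\qquad 2\gamma<\frac{\varepsilon^3}{81}<\frac{5\varepsilon^2}{66}<h<\frac{\varepsilon}{11}.\tag{2}$$

Keep these quantities fixed. Let $\kappa>0$ be sufficiently small, and set $\eta=\tau\kappa/2<\kappa$. Constants in $O(\cdot)$ depend only on $\varepsilon$. The dataset is $D=A\cup B$, where

- $A$ consists of $M$ copies of $a=(0,\kappa)$ and one point $\bar a=(u,0)$;
- $B$ consists of $M-1$ copies of $b=(\sigma,\ \varepsilon+\eta+\kappa)$ and one point $\bar b=(\sigma+u,\ \varepsilon+\eta)$.

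For small $\kappa$ it lies in the unit square. Copies of a point always move together.

**Iteration 0.** Both sets have diameter $\sqrt{u^2+\kappa^2}<\varepsilon/2$. Their rectangles are
$$[0,u]\times[0,\kappa]\qquad\text{and}\qquad[\sigma,\sigma+u]\times[\varepsilon+\eta,\ \varepsilon+\eta+\kappa].$$
The points $\bar a$ and $b$ are at distance $\varepsilon+\eta$ from the opposite rectangle. The points $a$ and $\bar b$ are at distance $\sqrt{\sigma^2+(\varepsilon+\eta-\kappa)^2}$ from it, which exceeds $\varepsilon$ for small $\kappa$. Hence the neighborhoods are $A$ and $B$, (S1) holds, and (S2) holds with any value in place of $\delta$.

**Iteration 1.** Let $x=\sin(u)/(M+1)$. By Equation 1 and the choice of $\sigma$, the first coordinates of $a^1,\bar a^1,b^1,\bar b^1$ are, respectively,
$$x,\qquad x+\gamma,\qquad x+\gamma,\qquad x+2\gamma .$$
The heights are $O(\kappa)$ in $A$ and $\varepsilon+O(\kappa)$ in $B$. The point $b^1$ lies directly above $\bar a^1$, at distance
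$$\Bigl(\varepsilon+\eta+\kappa-\frac{\sin\kappa}{M}\Bigr)-\frac{M\sin\kappa}{M+1}
=\varepsilon+\eta+g(\kappa)-\tau\sin\kappa
=\varepsilon-\frac{\tau\kappa}{2}+O(\kappa^3)<\varepsilon .$$
Every other pair from $A\times B$ differs by at least $\gamma$ horizontally and by $\varepsilon+O(\kappa)$ vertically, so it is more than $\varepsilon$ apart. Thus $N_\varepsilon(b^1)=B\cup\{\bar a\}$, a set of $M+1$ points.

By Lemma 4.3(a) with $C=D$, from now on all points lie in
$$[x,x+2\gamma]\times[0,\varepsilon+2\kappa].\tag{3}$$

**Iteration 2.** The height of $b^2$ is $\varepsilon-h+O(\kappa)$. By (2), its distance to any point of the rectangle (3) is at most $2\gamma+\varepsilon-h+O(\kappa)<\varepsilon$. So every point has all $M-1$ copies of $b$ among its at most $2M+1$ neighbors.

**Iteration 3.** The new height of a point at height $y$ is the average of $y+\sin(z-y)$ over the heights $z$ of its neighbors. This expression is nondecreasing in $y$, so for $y,z\in[0,1]$ it is at least $\sin z\ge z/2\ge0$. Every height at iteration 3 is therefore at least
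$$\frac{M-1}{2M+1}\cdot\frac{\varepsilon-h+O(\kappa)}{2}\;\ge\;\frac37\cdot\frac{5\varepsilon}{11}+O(\kappa)\;>\;\frac\varepsilon6 .$$
Together with (3), this bounds the diameter of $D^3$ by $2\gamma+5\varepsilon/6+2\kappa<\varepsilon$. So $D$ is a group at iteration 3. By Lemma 4.3(b) it remains one, and it is the only cluster. □

## B PROOF OF LEMMA 4.3

*Proof.* Assume that $D^t$ lies in $[0,1]^d$. Part (a) with $C=D$ carries this assumption from each iteration to the next. On $[-1,1]$, the function $g$ is odd and satisfies $0\le g'\le1-\cos1<\frac12$. Equation 1 can be written as
$$p^{t+1}=\operatorname*{avg}_{q\in N_\varepsilon(p^t)}\bigl(q^t+g(p^t-q^t)\bigr).$$

(a) The number $q_i^t+g(p_i^t-q_i^t)$ lies between $q_i^t$ and $p_i^t$. So for $p\in C$, every term of the average lies in the convex set $MBR(C^t)$.

(b) For a group $C$ with centroid $m$, the update becomes
$$p^{t+1}=m+\operatorname*{avg}_{q\in C}g(p^t-q^t).\tag{4}$$
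Since $g$ is odd, the last term sums to zero over $p\in C$, so the centroid is preserved. Since $g$ is $\frac12$-Lipschitz, distances inside $C$ are at least halved.

(c) Let $r=\varepsilon/2$. The function $\sin(x)/x$ decreases on $(0,\pi]$ and is at most $1/\pi<\sin1$ beyond $\pi$. Hence $|g(x)|\le|x|\,g(r)/r$ whenever $|x|\le\min(1,r)$. Applying this to each coordinate gives $\|g(p^t-q^t)\|\le g(r)=\rho$ for $p,q\in C$. By Equation 4, $\|p^{t+1}-m\|\le\rho$. □

## C PROOF OF PROPOSITION 4.6

*Proof.* Choose $0<h<\varepsilon$ with $h^2+\varepsilon^2/4>(\varepsilon+\delta')^2$. Then choose an integer $\ell\ge2$ with $h^2+\varepsilon^2/(4\ell)<\varepsilon^2$. In dimension $2\ell+1$, with unit vectors $e_i$ and $c=\varepsilon/\sqrt8$, let $D=A\cup B$, where
$$A=\{c\,e_i:1\le i\le\ell\},\qquad B=\{c\,e_{\ell+i}+h\,e_{2\ell+1}:1\le i\le\ell\}.$$
Each set has diameter $\varepsilon/2$, and all distances between the two sets equal $\sqrt{h^2+\varepsilon^2/4}>\varepsilon+\delta'$. This gives the stated initial properties. The two centroids, however, are at distance $\sqrt{h^2+\varepsilon^2/(4\ell)}<\varepsilon$.

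The dataset is invariant under permutations of the first $\ell$ coordinates and, independently, of the next $\ell$. The update commutes with these permutations. So at every iteration, all distances between $A$ and $B$ have a common value.

While this value exceeds $\varepsilon$, the sets $A$ and $B$ are groups and contract toward their fixed centroids by Lemma 4.3(b). The value must therefore drop to at most $\varepsilon$. At the first iteration where it does, $D$ is a group, and by Lemma 4.3(b) it remains one. □

## D PROOF OF PROPOSITION 4.7

*Proof.* From some iteration on, all clusters are groups. By Lemma 4.3(b), their centroids are then fixed and their diameters tend to zero. So each cluster, together with its rectangle, shrinks to its centroid, and (S1) eventually holds.

Points of different groups are more than $\varepsilon$ apart, so the limits are at least $\varepsilon$ apart. By assumption they are more than $\varepsilon$ apart. The same is then true of the rectangles at all large iterations, which gives (S2\*). □

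## REFERENCES

[1] Christian Böhm, Claudia Plant, Junming Shao, and Qinli Yang. 2010. Clustering by synchronization. In *KDD*. 583–592.

[2] Ting-Li Chen. 2013. On the Convergence and Consistency of the Blurring Mean-Shift Process. arXiv:1305.1040.

[3] Peter Hegarty, Damiano Ognissanti, and Edvin Wedin. 2026. Non-freezing of the proximity digraph and non-pseudostable convergence in heterogeneous Hegselmann–Krause models: Counterexamples to conjectures and results of Mirtabatabaei and Bullo. arXiv:2610.03229.

[4] Rainer Hegselmann and Ulrich Krause. 2002. Opinion dynamics and bounded confidence: models, analysis and simulation. *Journal of Artificial Societies and Social Simulation* 5, 3 (2002).

[5] Jakob Rødsgaard Jørgensen and Ira Assent. 2023. EGG-SynC: Exact GPU-parallelized Grid-based Clustering by Synchronization. In *EDBT*.

[6] Anahita Mirtabatabaei and Francesco Bullo. 2011. Opinion Dynamics in Heterogeneous Networks: Convergence Conjectures and Theorems. arXiv:1103.2829.

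[7] Sebastien Motsch and Eitan Tadmor. 2013. Heterophilious dynamics enhances consensus. arXiv:1301.4123.
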